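# On-line Multiplicative Weight Noise Injection with Weight Decay Can Follow Any Dynamics in MLPs

Claude

*Autonomous unpublished manuscript*

**Abstract—** Multiplicative weight noise injection with weight decay (MWN-WD) is an on-line method for making a multilayer perceptron (MLP) tolerant to weight faults. Existing analyses treat it as descent on an objective function and conclude that it converges with probability one. In this paper we ask which motions the algorithm is able to perform. Fix any weight decay constant $\alpha>0$, any noise variance $S_b>0$ and any number of hidden nodes, with a linear or a sigmoid output node. For every inward-pointing vector field on a $k$-dimensional ball, we construct a finite training set, with $2k+1$ inputs and binary targets, on which every hidden node eventually follows that field to any prescribed accuracy. This holds with probability one, from every initial weight vector and for all Robbins–Monro step sizes. With five inputs, there is an open set of training sets on which the algorithm has no objective function of any kind, and on which the weights are bounded with probability one but converge with probability zero. Hence no condition on $\alpha$, $S_b$ and the number of hidden nodes can guarantee convergence.

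## I. INTRODUCTION

Murray and Edwards [1] proposed to multiply the weights of an MLP by random factors at every step of back-propagation, so that the trained network would tolerate faults. The gradient is computed at the perturbed weights and applied to the unperturbed ones. Ho, Leung and Sum proved convergence of this scheme for RBF networks [2] and derived objective functions for MLPs [3]. It was later stressed in [4] that the learning objective under multiplicative noise differs from the expected error of the noisy network.

For MLPs trained with weight decay, convergence with probability one is asserted in [5] when $\alpha>\sqrt{S_b}\,m$, where $m$ is the number of hidden nodes. In [6], the starting point of this paper, it is asserted for $\alpha>0$ and $S_b<1$ if the output node is linear, and for $\alpha>0$ alone if it is sigmoid. Finding the objective function in the sigmoid case is left open there.

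All of these works presuppose that the algorithm descends some function. We ask instead what restrictions the algorithm places on the long-run motion of the weights, and we find that there are essentially none. The contributions are as follows.

1. For all $\alpha,S_b>0$ and all $m$, the MWN-WD algorithm reproduces any prescribed dynamics on a globally attracting set (Theorem 1).
2. If all equilibria of the prescribed dynamics are hyperbolic and unstable, then with probability one neither the weights nor the network function converge (Theorem 2). This disproves the convergence statements for multiplicative noise in [5], [6].
3. In general no objective function exists, for either output node (Corollary 1). This answers the question left open in [6].

Universality is known for competing species [7] and for learning in games [8], and stochastic min-max algorithms can be attracted to cycles [9]. Those systems have several agents with conflicting aims. Here there is a single loss, and the noise alone produces the effect. Our density proof follows the duality method of Cybenko [10], combined with a dilation argument in the manner of Wiener's Tauberian theorem. The new step uses pairs of weights to vary the noise level of a sample independently of its signal.

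Section II gives the model and the tools, and Section III proves boundedness. Section IV studies the fields generated by one hidden node. Universality is proved in Section V and non-convergence in Section VI. Section VII discusses the scope of the results.

## II. BACKGROUND

### A. Network Model

The training set is a list $\{(x_j,y_j)\}_{j=1}^N$ in $\mathbb R^n\times\mathbb R$, with repetitions allowed. Let $\sigma(t)=1/(1+e^{-t})$ and
$$f(x,w)=d^Tz,\qquad z_i=\sigma(a_i^Tx+c_i),\qquad i=1,\dots,m,$$
where $w$ collects all $(d_i,a_i,c_i)$. Put $g=\nabla_wf$.

The network output is $\phi(f)$, where $\phi$ is either the identity or $\sigma$. In both cases $\phi_0=\phi-\phi(0)$ is odd and strictly increasing, and $|\phi_0(t)|\le|t|$. Let $\kappa=\phi'(0)$. A *binary* target is $y=\phi(0)\pm\frac12$, and we call $\pm$ its sign. For the sigmoid output these are the labels 1 and 0.

### B. MWN-WD Algorithm

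Let $\tilde w=w+b\otimes w$, where $\otimes$ is the elementwise product and $b\sim\mathcal N(0,S_bI)$. A tilde marks any quantity computed from $\tilde w$. At each step, a uniformly chosen sample $(x_t,y_t)$ and a noise vector are drawn independently of each other and of the past. The update is
$$w(t+1)=w(t)+\mu(t)\big\{\big(y_t-\phi(f(x_t,\tilde w(t)))\big)\,g(x_t,\tilde w(t))-\alpha w(t)\big\}.\tag{1}$$
This is (12) of [6] for the linear output and (108) of [6] for the sigmoid output.

Throughout, $\alpha>0$, $S_b>0$, $m\ge1$ and $\phi$ are fixed and arbitrary. The initial vector $w(0)$ is arbitrary. The step sizes are any deterministic positive numbers with
$$\sum_t\mu(t)=\infty,\qquad\sum_t\mu(t)^2<\infty.\tag{2}$$

We write (1) as $w(t+1)=w(t)+\mu(t)\{h(w(t))+M(t+1)\}$, where $M$ is a martingale difference sequence and
$$h(w)=\frac1N\sum_jE\big[\big(y_j-\phi(f(x_j,\tilde w))\big)g(x_j,\tilde w)\big]-\alpha w.\tag{3}$$
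The field $h$ is smooth, and we call $\dot w=h(w)$ the *mean equation*. No expansion in $S_b$ will be made.

Let $E_t$ denote expectation given the history up to $w(t)$, and let $C$ denote a constant that may change from line to line. Since $\sigma$ and $\sigma'$ are bounded,
$$\|h(w)+\alpha w\|\le C(1+\|d\|^2),\qquad E_t\|M(t+1)\|^4\le C(1+\|d(t)\|^8).\tag{4}$$

### C. Tools

A solution of a differential equation is *complete* if it is defined for all real times. The *core* of a field is the union of its bounded complete solutions. A zero is *hyperbolic* if the Jacobian there has no eigenvalue on the imaginary axis, and *unstable* if it has an eigenvalue with positive real part. For $t'\ge t$, put $\Delta(t,t')=\sum_{j=t}^{t'-1}\mu(j)$.

**Fact 1** ([11, Prop. 4.1 and Thm. 5.7]): Suppose that $w(t)$ is bounded and $\sum\mu(t)M(t+1)$ converges. Then the set of limit points of $w(t)$ is compact and connected, and it is a union of complete solutions of the mean equation. Moreover, if $\Psi$ is the flow of $h$, then for every $T$,
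$$\lim_{t\to\infty}\ \max_{t':\,\Delta(t,t')\le T}\|w(t')-\Psi_{\Delta(t,t')}(w(t))\|=0.$$

**Fact 2** ([12, Thm. 2.2.4 and footnote 3], extending [13]): Let $w^*$ be an unstable zero of $h$. Suppose that on the event $w(t)\to w^*$, the moments $E_t\|M(t+1)\|^4$ are bounded and the least eigenvalue of $E_t[M(t+1)M(t+1)^T]$ has a positive lower limit. Then this event has probability zero.

**Fact 3** (see [14, Ch. IV]): Every sufficiently small closed ball around a hyperbolic zero of a $C^1$ field has the following property. Each sufficiently $C^1$-close field has exactly one complete solution in the ball. This solution is a hyperbolic zero, and it is unstable if the original zero is.

**Fact 4:** Let $H_j\to H$ uniformly on a compact set. If an open set contains all complete solutions of $H$ that stay in the compact set, then for large $j$ it contains all those of $H_j$.

For Fact 4, shift any offending solutions so that they lie outside the open set at time zero, and apply the Arzelà–Ascoli theorem.

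## III. BOUNDEDNESS OF MWN-WD ALGORITHM

We first check the hypotheses of Fact 1. For any training set, let
$$\gamma=\sup_w\Big\|\frac1N\sum_j(y_j-\phi(0))\,E\,\tilde z(x_j)\Big\|<\infty.$$

**Lemma 1:** Solutions of the mean equation are bounded in forward time. The core of $h$ is bounded, and $\|d\|\le\gamma/\alpha$ on it. With probability one, $w(t)$ is bounded and $\sum\mu(t)M(t+1)$ converges.

**Proof:** Given $\tilde z$, the variable $\tilde d^T\tilde z$ is symmetric about $d^T\tilde z$. So $E[\phi_0(\tilde d^T\tilde z)\mid\tilde z]$ has the sign of $d^T\tilde z$, and the $d$-component of $h$ satisfies
$$d^Th_d(w)\le\gamma\|d\|-\alpha\|d\|^2.\tag{5}$$
Together with (4), this gives the statements on the mean equation.

Let $W(d)=\max(\|d\|-\gamma/\alpha,0)^2$. Its gradient is Lipschitz, and $\nabla W^Th_d\le0$ by (5). The increment of $d(t)$ has conditional second moment at most $C\mu(t)^2(1+\|d(t)\|^2)$. Hence
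$$E_t[1+W(d(t+1))]\le(1+C\mu(t)^2)\,(1+W(d(t))).$$
The product $\prod(1+C\mu(t)^2)$ converges, and dividing by its partial products gives a nonnegative supermartingale. Thus $d(t)$ is bounded with probability one. By (4), $\sum\mu(t)^2E_t\|M(t+1)\|^2<\infty$, so $\sum\mu(t)M(t+1)$ converges with probability one.

Finally, put $\bar w(t)=w(t)+\sum_{j\ge t}\mu(j)M(j+1)$. By (4), $\bar w(t+1)=(1-\alpha\mu(t))\bar w(t)+O(\mu(t))$ along almost every path. So $\bar w(t)$ and $w(t)$ are bounded. **Q.E.D.**

## IV. VECTOR FIELDS GENERATED BY ONE HIDDEN NODE

### A. Paired Weights

Write $2k$ input weights of a node as $s+r$ and $s-r$, with $s,r\in\mathbb R^k$. Write their perturbed values as $\tilde s+\tilde r$ and $\tilde s-\tilde r$. The pairs $(\tilde s_l,\tilde r_l)$ are independent and Gaussian, with mean $(s_l,r_l)$, both variances $S_b(s_l^2+r_l^2)/2$, and covariance $S_bs_lr_l$.

Let $\Sigma_\varsigma$ be the convolution of $\sigma'$ with the density $n_\varsigma$ of $\mathcal N(0,\varsigma)$. It is positive and even, and for $t>0$,
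$$\Sigma_\varsigma'(t)=\int_0^\infty\sigma''(t')\,[n_\varsigma(t-t')-n_\varsigma(t+t')]\,dt'<0.\tag{6}$$
Define
$$\delta=\frac1{\kappa m+4\alpha},\qquad\beta=\frac\delta{8\alpha},\qquad\psi(t)=\delta\,\Sigma_{S_b\beta^2}(t+\beta),$$
$$R_{p,q}(s,r)=E\,\psi(p^T\tilde s+q^T\tilde r),\qquad p,q\in\mathbb R^k.$$
Section V will show that a training set can impose on every node a system of the form
$$\begin{aligned}\dot s&=F(s,r)=\sum_j\lambda_jp_jR_{p_j,q_j}(s,r)-\alpha s,\\ \dot r&=G(s,r)=\sum_j\lambda_jq_jR_{p_j,q_j}(s,r)-\alpha r.\end{aligned}\tag{7}$$

At $r=0$ we can write
$$p^T\tilde s+q^T\tilde r=s^T\zeta,\qquad\zeta_l\sim\mathcal N\big(p_l,\ S_b(p_l^2+q_l^2)/2\big)\ \text{independent}.\tag{8}$$
Thus $q$ changes the variance and leaves the mean unchanged. This freedom drives the proof.

### B. Density of the Fields on $r=0$

Let $B$ be the closed unit ball of $\mathbb R^k$. Put $s_0=(2,\dots,2)^T$ and $K=s_0+B$, so that all coordinates are at least 1 on $K$. Let $\mathcal Y$ be the space of bounded $C^1$ fields on $\mathbb R^k$, with norm
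$$\|Y\|_*=\sup_s\frac{\|Y(s)\|}{1+\|s\|}+\max_K\|\nabla Y\|.$$
The map $Y\mapsto\big(Y/(1+\|s\|),\nabla Y|_K\big)$ embeds $\mathcal Y$ in a product of spaces $C_0(\mathbb R^k)$ and $C(K)$. By the Hahn–Banach and Riesz theorems, every continuous linear functional on $\mathcal Y$ therefore has the form
$$\Lambda(Y)=\int Y^Td\nu_0+\int_K\operatorname{Tr}(\nabla Y^Td\nu_1),\tag{9}$$
where $\nu_1$ is a finite matrix measure and $\int(1+\|s\|)\,d|\nu_0|<\infty$. We extend $\Lambda$ linearly to complex fields.

**Lemma 2:** Suppose that $\Lambda$ vanishes on all the fields $pR_{p,q}(\cdot,0)$. Then for all $p\in\mathbb R^k$ and $\vartheta\in(0,\infty)^k$,
$$\Lambda\Big(p\exp\Big(\mathrm i\,p^Ts-\sum_l\vartheta_ls_l^2\Big)\Big)=0.\tag{10}$$

**Proof:** The case $p=0$ is trivial. Fix $p\ne0$ and $q$, and take $\zeta$ from (8). For a bounded $C^1$ function $Q$ with bounded derivative, put
$$T_Q(\lambda)=\Lambda\big(p\,EQ(\lambda s^T\zeta)\big)=\int Q(\lambda t)\,d\pi_0(t)+\int\lambda Q'(\lambda t)\,d\pi_1(t).$$
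Here $\pi_0$ and $\pi_1$ are the images of $p^T\nu_0(ds)P(d\zeta)$ and $p^T\nu_1(ds)\zeta\,P(d\zeta)$ under $(s,\zeta)\mapsto s^T\zeta$. They satisfy
$$\int(1+|t|)\,d|\pi_0|<\infty,\qquad\int(1+|t|^{-1/4})\,d|\pi_1|<\infty.\tag{11}$$
The second bound follows from the Cauchy–Schwarz inequality, because $s^T\zeta$ is Gaussian with variance at least $S_b\|p\|^2/2$ for $s\in K$.

Applying the hypothesis to $(\lambda p,\lambda q)$ gives $T_\psi(\lambda)=0$ for all real $\lambda\ne0$. Letting $\lambda\to0$ gives $\pi_0(\mathbb R)=0$, so $T_Q=0$ for constant $Q$. Hence $T_Q=0$ for both the even part and the odd part of $\psi-\psi(0)$. Neither part is zero. The even part tends to $-\psi(0)$ at infinity, and by (6), $\psi$ has its only maximum at $-\beta\ne0$.

Let $\mathcal Q$ be the class of $C^1$ functions with $Q(0)=0$ and $Q'$ bounded and integrable. It contains these two parts. For $Q\in\mathcal Q$, the Mellin transform
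$$\hat Q(\omega)=\int_0^\infty Q(\lambda)\lambda^{-\omega-1}d\lambda$$
is holomorphic on $0<\operatorname{Re}\omega<1$. Let $Q$ be even ($+$) or odd ($-$), and let $\operatorname{Re}\omega=3/4$. By (11), Fubini's theorem applies and gives the absolutely convergent integral
$$\int_0^\infty T_Q(\lambda)\lambda^{-\omega-1}d\lambda=\hat Q(\omega)\Big[\int\chi_\pm\,d\pi_0+\int\chi_\pm'\,d\pi_1\Big],$$
where $\chi_+(t)=|t|^\omega$ and $\chi_-(t)=\operatorname{sgn}(t)|t|^\omega$.

The transforms of the two parts of $\psi-\psi(0)$ have only isolated zeros. So both brackets vanish almost everywhere on the line $\operatorname{Re}\omega=3/4$. By uniqueness of the Mellin transform and continuity of $T_Q$, we get $T_Q(1)=0$ for every $Q\in\mathcal Q$.

Take $Q(t)=e^{\mathrm it}\chi(\varepsilon t)-1$, where $\chi$ is a smooth cutoff equal to 1 near zero, and let $\varepsilon\to0$. Dominated convergence and (8) give (10) with $\vartheta_l=S_b(p_l^2+q_l^2)/4$. As $q$ varies, these values cover an open subset of $(0,\infty)^k$. The left side of (10) is holomorphic on $\{\operatorname{Re}\vartheta_l>0\text{ for all }l\}$, so it vanishes identically. **Q.E.D.**

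**Lemma 3:** The fields $pR_{p,q}(\cdot,0)$ span a dense subspace of $\mathcal Y$.

**Proof:** Let $\Lambda$ vanish on these fields, and regard it as a vector of distributions $(\Lambda_1,\dots,\Lambda_k)$. Equation (10) says that the divergence of $\exp(-\sum_l\vartheta_ls_l^2)\Lambda$ has zero Fourier transform. Hence
$$\sum_l\partial_l\Lambda_l=2\sum_l\vartheta_l\,s_l\Lambda_l\qquad\text{for all }\vartheta\in(0,\infty)^k.$$
Comparing coefficients gives $s_l\Lambda_l=0$ for each $l$, and $\sum_l\partial_l\Lambda_l=0$.

The first relation shows that $\Lambda_l$ is supported on the hyperplane $s_l=0$. This hyperplane misses $K$, so by (9) each $\Lambda_l$ is a finite measure.

Test the second relation on $s_l\chi(s_l/\varepsilon)U(s)$, where $U\in C_c^\infty(\mathbb R^k)$. As $\varepsilon\to0$, the gradient of this function converges boundedly and pointwise to $U\mathbf 1_{\{s_l=0\}}$ times the $l$th unit vector. Thus $\int U\,d\Lambda_l=0$.

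So $\Lambda$ vanishes on all smooth compactly supported fields. These are dense in $\mathcal Y$, by truncation and mollification. Therefore $\Lambda=0$, and the Hahn–Banach theorem gives the claim. **Q.E.D.**

### C. Attraction to $r=0$

Call a $C^1$ field $X$ on $\mathbb R^k$ *inward* if $u^TX(u)<0$ whenever $\|u\|=1$.

**Lemma 4:** Let $X$ be inward and $\eta>0$. There are finitely many vectors $(p_j,q_j)$ spanning $\mathbb R^{2k}$, and nonzero rational numbers $\lambda_j$, such that (7) has the following properties.

(a) The field $\bar X(u)=F(s_0+u,0)$ is inward and within $\eta$ of $X$ in $C^1(B)$.

(b) $G(s,0)=0$, and $r^TG(s,r)\le-\alpha\|r\|^2$ on $K\times B$.

(c) The core lies in $(\operatorname{int}K)\times\{0\}$.

**Proof:** Interpolate between $X(u)$ and $-\alpha u$ in a thin shell outside $B$. This gives a $C^1$ field $\hat X$ that equals $X$ on $B$ and $-\alpha u$ far away. For some $\gamma_0>0$, it satisfies $u^T\hat X(u)\le-2\gamma_0\|u\|^2$ whenever $\|u\|\ge1$.

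The field $\hat X(s-s_0)+\alpha s$ belongs to $\mathcal Y$. Approximate it by Lemma 3, using rational coefficients. A close enough approximation gives (a), together with
$$u^T\bar X(u)\le-\gamma_0\|u\|^2\qquad\text{for all }\|u\|\ge1.\tag{12}$$
We now modify the list of terms in three steps, none of which changes $F(s,0)$.

First, replace each term $(p,q,\lambda)$ by the two terms $(p,\pm q,\lambda/2)$. By (8), $R_{p,q}(s,0)=R_{p,-q}(s,0)$, so now $G(s,0)=0$. The functions $R_{p,q}$ are bounded and globally Lipschitz. Hence, for some $C_0$,
$$s^TF+r^TG\le C_0\|(s,r)\|-\alpha\|(s,r)\|^2,\qquad r^TG\le(C_0-\alpha)\|r\|^2.\tag{13}$$

Second, for each $l$, add the two terms in which $p=0$ and $q$ is plus or minus the $l$th unit vector. Give them all the same coefficient $\lambda>0$. They add to $G_l$ the quantity
$$\lambda\delta\,[\Sigma_\varsigma(\beta+r_l)-\Sigma_\varsigma(\beta-r_l)]=-\lambda\,\Gamma_l(s,r)\,r_l,$$
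where $\varsigma=S_b\beta^2+S_b(s_l^2+r_l^2)/2$. By (6) and $\beta>0$, the function $\Gamma_l$ is continuous and strictly positive, including at $r_l=0$.

The first inequality in (13) is thus preserved for every $\lambda>0$, and the core lies in the ball of radius $C_0/\alpha$. Choose a rational $\lambda$ such that $\lambda\Gamma_l\ge C_0$ for all $l$, both on this ball and on $K\times B$. Then $r^TG\le-\alpha\|r\|^2$ on both sets. This proves (b) and forces $r=0$ on the core. Now (12) gives (c).

Third, for each vector $(p,q)$ in a basis of $\mathbb R^{2k}$, add two terms with coefficients $1$ and $-1$. They cancel in (7) and provide the spanning property. **Q.E.D.**

## V. UNIVERSALITY OF MWN-WD ALGORITHM

### A. The Training Set

Let $n=2k+1$, and split each input into blocks of sizes $1,k,k$. Take the terms from Lemma 4 and a small rational $\tau>0$. The training set consists of the following samples with binary targets.

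| Type | Input | Sign of target | Relative frequency |
|---|---|---|---|
| 0 | $(0,0,0)$ | $+$ and $-$ | $\frac12\big(1-\tau-4\tau^5\sum_j\lvert\lambda_j\rvert\big)$ each |
| 1 | $(1,0,0)$ | $+$ | $\tau$ |
| 2, for each $j$ | $\big(\frac1{\tau^2},\frac{p_j+q_j}{2\tau^3},\frac{p_j-q_j}{2\tau^3}\big)$ | sign of $\lambda_j$ | $4\tau^5\lvert\lambda_j\rvert$ |

The frequencies are rational, so a finite list realizes them. We make the linear change of coordinates
$$d_i=\tau v_i,\qquad a_i=\big(\tau^2e_i,\ \tau^3(s_i+r_i),\ \tau^3(s_i-r_i)\big),$$
where from now on $s_i,r_i\in\mathbb R^k$ belong to node $i$. Put $\theta=(c,v,e)\in\mathbb R^{3m}$. Let $\xi$ collect $\theta$ and all $(s_i,r_i)$, and let $H_\tau(\xi)$ be the mean field in these coordinates.

### B. Limit of the Mean Equation

**Lemma 5:** As $\tau\to0$, $H_\tau$ converges in $C^1$ on compact sets to the field $H_0$ given by
$$\begin{aligned}
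\dot c_i&=-\alpha c_i,\\
\dot v_i&=E\Big[\Big(\tfrac12-\kappa\sum_{i'}v_{i'}\sigma(\tilde c_{i'})\Big)\sigma(\tilde c_i)\Big]-\alpha v_i,\\
\dot e_i&=\tfrac12v_i\,E\sigma'(\tilde c_i)-\alpha e_i,\\
(\dot s_i,\dot r_i)&=v_i\sum_j\lambda_j\,(p_j,q_j)\,E\sigma'(\tilde c_i+\tilde e_i+p_j^T\tilde s_i+q_j^T\tilde r_i)-\alpha(s_i,r_i).
\end{aligned}\tag{14}$$
For small $\tau$, the cores of all $H_\tau$ lie in one compact set.

**Proof:** On samples of types 0, 1 and 2, the perturbed net input of node $i$ is respectively
$$\tilde c_i,\qquad\tilde c_i+\tau^2\tilde e_i,\qquad\tilde c_i+\tilde e_i+p_j^T\tilde s_i+q_j^T\tilde r_i.$$
The residual is $\varrho=\pm\frac12-\phi_0(\tau\tilde v^T\tilde z)$.

A sample of frequency $\varpi$ contributes $\varpi\tau^{-1}E[\varrho\tilde z_i]$ to $\dot v_i$. To the other coordinates it contributes $\varpi\tau E[\varrho\tilde v_i\tilde z_i(1-\tilde z_i)]$, multiplied by the following factor:

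- for $\dot c_i$, the factor is $1$;
- for $\dot e_i$, it is $0$, $\tau^{-2}$ or $\tau^{-4}$, according to the type;
- for $(\dot s_i,\dot r_i)$, it is $(p_j,q_j)/(2\tau^6)$ for type 2 and zero otherwise.

The terms $\pm\frac12$ of the two type 0 samples cancel. Their remaining contribution to $\dot v_i$ involves
$$\tau^{-1}\phi_0(\tau\tilde v^T\tilde z)=\tilde v^T\tilde z\int_0^1\phi'(t\tau\tilde v^T\tilde z)\,dt.$$
After this substitution, no negative power of $\tau$ remains in any contribution. Every integrand is smooth in $(\tau,\xi)$, including at $\tau=0$, and its derivatives are locally bounded by polynomials in the Gaussian noise. So $H_\tau(\xi)$ is jointly smooth, and setting $\tau=0$ gives (14).

The same formulas give $\|H_\tau(\xi)+\alpha\xi\|\le C(1+\|v\|^2)$, with $C$ independent of $\tau$. The cancellation in type 0 also gives $\gamma\le\sqrt m\,\tau$ for small $\tau$. By Lemma 1, $\|v\|\le\sqrt m/\alpha$ on the core, and hence $\|\xi\|\le C(1+m/\alpha^2)/\alpha$ there. **Q.E.D.**

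The first three lines of (14) form a closed triangular system for $\theta$. A bounded complete solution of it has $c=0$. The equation for $v$ is then affine and stable, which forces $v_i=\delta$. In turn, $e_i=\beta$. Call this point $\theta^*$. The Jacobian of the $\theta$-system there has only the eigenvalues $-\alpha$ and $-\alpha-\kappa m/4$.

At $\theta=\theta^*$, the last line of (14) is exactly (7). By Lemma 4(c),
$$\theta=\theta^*,\quad r_i=0,\quad s_i\in\operatorname{int}K\qquad\text{on the core of }H_0.\tag{15}$$

### C. Motion of $w(t)$

**Theorem 1:** Let $X$ be an inward field on $\mathbb R^k$, with flow $\Phi$ and Lipschitz constant $\ell$ on $B$, and let $\epsilon>0$. There exist a finite training set with $n=2k+1$ inputs and binary targets, an affine map $\Pi:\mathbb R^n\to\mathbb R^k$, and a compact set $\Omega$ of weight vectors such that the following hold for $u_i=\Pi a_i$.

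(i) Every solution of the mean equation enters $\Omega$, and none leaves it. The map $w\mapsto(u_1,\dots,u_m)$ sends $\Omega$ onto $B^m$.

(ii) On $\Omega$, the mean equation satisfies $\|\dot u_i-X(u_i)\|<\epsilon$ for every $i$.

(iii) For every $w(0)$ and all step sizes satisfying (2), with probability one $w(t)\in\Omega$ for all large $t$, and for all $i$ and $T$,
$$\limsup_{t\to\infty}\ \max_{t':\,\Delta(t,t')\le T}\|u_i(t')-\Phi_{\Delta(t,t')}(u_i(t))\|\le\epsilon Te^{\ell T}.$$

**Proof:** Apply Lemma 4 with $\eta<\epsilon$, and let $\Pi a_i=s_i-s_0$. Let $|\cdot|$ be the norm defined by a strict quadratic Lyapunov function for the linearized $\theta$-system at $\theta^*$. Put
$$\Omega=\{\,|\theta-\theta^*|\le\eta_1,\ \ \|r_i\|\le\eta_2,\ \ s_i\in K\ \text{ for all }i\,\}.$$
This set is mapped onto $B^m$. Consider the following strict inequalities on $\Omega$:

- $\|\dot u_i-X(u_i)\|<\epsilon$ everywhere;
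- $u_i^T\dot u_i<0$ where $\|u_i\|=1$;
- $r_i^T\dot r_i<0$ where $\|r_i\|=\eta_2$;
- the derivative of $|\theta-\theta^*|$ is negative where $|\theta-\theta^*|=\eta_1$.

By Lemma 4(a) and (b), the first three hold for $H_0$ on the slice $\theta=\theta^*$ if $\eta_2\in(0,1)$ is small. Fix such an $\eta_2$. If $\eta_1$ is small, all four hold for $H_0$ on $\Omega$, and $v_i,e_i>0$ there. By Lemma 5 they hold for $H_\tau$ when $\tau$ is small. This proves (ii) and shows that no solution leaves $\Omega$.

By (15), Lemma 5 and Fact 4, the core of $H_\tau$ lies in the interior of $\Omega$ for small $\tau$. By Lemma 1, every solution is bounded in forward time, so its limit points lie in the core. This proves (i).

By Lemma 1 and Fact 1, the limit points of $w(t)$ also lie in the core with probability one. The estimate in (iii) then follows from Fact 1, (ii) and Gronwall's inequality. **Q.E.D.**

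## VI. NON-CONVERGENCE OF MWN-WD ALGORITHM

An inward field always has a zero, so Theorem 1 still allows the algorithm to come to rest. In this section we assume that every zero of $X$ in $B$ is hyperbolic and unstable. The set $Z$ of these zeros is then finite.

By Fact 3, we can fix a small $\rho>0$, depending only on $X$, with the following property. If $\eta$ in Lemma 4 is small, the complete solutions of $\bar X$ that stay within $\rho$ of $Z$ are finitely many hyperbolic unstable zeros. Take $\eta$ this small, and put
$$\Omega_\rho=\{w\in\Omega:\operatorname{dist}(u_i,Z)\le\rho\text{ for all }i\}.$$

### A. Equilibria and Noise

**Lemma 6:** For small $\tau$, the complete solutions of the mean equation that stay in $\Omega_\rho$ are finitely many hyperbolic unstable zeros.

**Proof:** By (15), such solutions of $H_0$ are points with $\theta=\theta^*$, $r_i=0$ and $\bar X(u_i)=0$. Since $G(s,0)=0$, the Jacobian at these points is block triangular in the order $(\theta,r,s)$. The $\theta$-block is stable. The $r$-blocks are stable by Lemma 4(b). The $s$-blocks are the matrices $\nabla\bar X(u_i)$. Hence each of these points is hyperbolic and unstable.

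Surround them by disjoint balls as in Fact 3. By Fact 4, for small $\tau$ every complete solution of $H_\tau$ in $\Omega_\rho$ stays in one of these balls. Fact 3 gives the claim. **Q.E.D.**

**Lemma 7:** If $w(t)\in\Omega$, the conditional covariance of $M(t+1)$ is positive definite.

**Proof:** Suppose the variance vanishes in the direction $(\hat d_i,\hat a_i,\hat c_i)_{i\le m}$. Then for every sample $(x,y)$, the product
$$\big(y-\phi(\tilde d^T\tilde z)\big)\Big(\hat d^T\tilde z+\sum_i\tilde d_i\,\tilde z_i(1-\tilde z_i)(\hat a_i^Tx+\hat c_i)\Big)$$
is almost surely constant. All $d_i$ are positive on $\Omega$, so $\tilde d$ has full support in $\mathbb R^m$. It is also independent of $\tilde z$. For almost every $\tilde z$, the product is therefore a constant function of $\tilde d$.

The first factor is nonconstant and vanishes on at most a hyperplane. The second is affine in $\tilde d$. If the second were nonconstant, the product would vanish somewhere but not everywhere. If it were a nonzero constant, the product would be nonconstant. So it is identically zero.

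It follows that $\hat a_i^Tx+\hat c_i=0$ for all samples. The vectors $(x,1)$ span $\mathbb R^{n+1}$ by Lemma 4, so $\hat a_i=0$ and $\hat c_i=0$. Also $\hat d^T\tilde z=0$ almost surely. On the type 1 sample the $\tilde z_i$ are independent, and they are nonconstant because $e_i>0$. Hence $\hat d=0$. **Q.E.D.**

### B. Non-existence of $\lim_{t\to\infty}w(t)$

**Theorem 2:** Let $X$ be inward, with all its zeros in $B$ hyperbolic and unstable. The training set in Theorem 1 can be chosen so that, for every $w(0)$ and all step sizes satisfying (2), the following hold with probability one.

(i) $\limsup_{t\to\infty}\max_i\operatorname{dist}(u_i(t),Z)>\rho$.

(ii) The sequence $w(t)$ is bounded and does not converge.

(iii) The functions $f(\cdot,w(t))$ do not converge pointwise.

**Proof:** Decrease $\epsilon$ so that $\|X(u)\|>\epsilon$ for all $u\in B$ with $\operatorname{dist}(u,Z)\ge\rho$. Take $\eta$ and $\tau$ small enough for Lemma 6. Let $\mathcal L\subset\Omega$ be the set of limit points of $w(t)$.

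If $\mathcal L\subset\Omega_\rho$, then Fact 1 and Lemma 6 show that $w(t)$ converges to one of finitely many unstable zeros. The noise covariance is continuous in $w$, so (4) and Lemma 7 verify the hypotheses of Fact 2. This event therefore has probability zero, which proves (i).

Thus $\mathcal L$ contains a point at which some $\dot u_i\ne0$. Since $\mathcal L$ is a union of solutions, some input weight $a_{il}$ takes all values in an interval on $\mathcal L$. With Lemma 1, this proves (ii).

If $f(\cdot,w(t))$ converged pointwise, all $w\in\mathcal L$ would define the same function. On the $l$th input axis this function is $\sum_{i'}d_{i'}\sigma(a_{i'l}x+c_{i'})$, which is meromorphic in $x$. All $d_{i'}$ and $a_{i'l}$ are positive on $\Omega$, and every pole of $\sigma$ has residue 1. So no poles cancel, and there is a pole with imaginary part $\pi/a_{il}$. As $w$ ranges over $\mathcal L$, one meromorphic function would have uncountably many poles. This is impossible, which proves (iii). **Q.E.D.**

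### C. Non-existence of an Objective Function

**Corollary 1:** For all $\alpha>0$, $S_b>0$, $m\ge1$ and either output node, there is a training set with five inputs and binary targets for which the conclusions of Theorem 2 hold, together with the following.

(i) No continuous function $V(w)$ decreases strictly along all nonconstant solutions of the mean equation. In particular, $h$ is not a gradient in any Riemannian metric.

(ii) With probability one, there is a node $i$ such that $0.4\le\|u_i(t)\|\le0.6$ for all large $t$ and $u_i(t)$ circles the origin infinitely often.

**Proof:** Take $k=2$ and $X(u)=(\frac14-\|u\|^2)u+u^\perp$, where $u^\perp$ is $u$ rotated by a right angle. This field is inward. Its only zero is the origin, with eigenvalues $\frac14\pm\mathrm i$. Take $\rho<0.4$.

On $\Omega$, the radial velocity of $u_i$ is within $\epsilon$ of $(\frac14-\|u_i\|^2)\|u_i\|$, and its angular velocity is at least $1-\epsilon/\|u_i\|$. For small $\epsilon$, there is therefore a time $T$ with the following property. Every solution in $\Omega$ that starts with $\|u_i\|\ge\rho$ has angular velocity at least $\frac12$ throughout, and satisfies $0.45\le\|u_i\|\le0.55$ from time $T$ on.

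The limit set of such a solution is nonempty, invariant and free of equilibria. A function $V$ as in (i) would be constant on it, which is a contradiction.

For (ii), Theorem 2 gives a node with $\|u_i(t)\|\ge\rho$ at arbitrarily late steps. From such a step, apply Fact 1 on windows of length $3T$, restarting each time at a step whose elapsed time lies in $[T,2T]$. This keeps $u_i(t)$ in the stated annulus from some step on. Fact 1 and the bound on the angular velocity then show that its polar angle tends to infinity. **Q.E.D.**

The Lorenz system with parameters $(10,28,8/3)$ is another example. It points inward on large spheres centered at $(0,0,38)$, and its three equilibria are hyperbolic and unstable. After rescaling, Theorems 1 and 2 apply to it with seven inputs and a single hidden node.

## VII. DISCUSSIONS

### A. On the Training Sets

The conclusions are stable under perturbation. Fix $\tau$, and slightly perturb the $N$ samples, $\alpha$ and $S_b$. Then $h$ changes little in $C^1$ on compact sets, and (4) and (5) bound the cores uniformly. The strict inequalities on $\Omega$ persist. Facts 3 and 4 preserve the location of the core and Lemma 6. The conditions on the samples used in Lemma 7 are open.

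Hence the dynamical conclusions of Theorems 1 and 2 and Corollary 1 hold on an open set of training sets and parameters. Networks with more inputs are covered by padding the samples with zeros, since the extra weights then decay without affecting the others.

The construction is not quantitative. The training sets depend on $\alpha$, $S_b$ and $m$. They contain rare samples with large inputs, and the weights that keep moving are correspondingly small. We make no claim about typical data, or about a fixed training set as $S_b\to0$.

### B. On the Earlier Convergence Proofs

Theorem 2 contradicts Theorems 1 and 5 of [6], for instance with $\mu(t)=1/(\alpha(t+2))$. The argument in [6] passes from an inequality of the form $E_t[\beta(t+1)]\le(1-\alpha\mu(t))\beta(t)$ to the supermartingale property; see (51)–(53) there. This step requires $\beta(t)\ge0$, which need not hold. Inequalities of this kind can give boundedness, as in Lemma 1, but they do not give convergence.

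The objective functions in [3], [6] are derived from a Taylor expansion in the noise. By Corollary 1, no correction of them can be valid for the exact algorithm on all training sets.

### C. On the Source of the Effect

Let $L$ be half the mean square error or the cross entropy, according to the output node. Then $h(w)=-E[\nabla L(\tilde w)]-\alpha w$. For additive noise, the expectation is the gradient of $E[L(\tilde w)]$, so cycles cannot occur in the mean equation. For multiplicative noise, the chain rule gives instead
$$\nabla_wE[L(\tilde w)]=E[(1+b)\otimes\nabla L(\tilde w)].$$
Algorithm (1) omits the factor $1+b$. Multiplying $g$ in (1) elementwise by $1+b(t)$ makes the mean equation the gradient flow of $E[L(\tilde w)]+\frac\alpha2\|w\|^2$. The cycles found here are thus due to this one missing factor, even though its mean is one and its variance may be arbitrarily small.

## VIII. CONCLUSION

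For every noise variance, weight decay constant and number of hidden nodes, the MWN-WD algorithm can be made to follow any inward vector field by the choice of a finite training set with binary targets. Weight decay always keeps the weights bounded. However, the algorithm has no objective function in general, and on an open set of training sets it converges with probability zero. Any convergence theorem for it must therefore place conditions on the data. It remains open how few samples suffice for a cycle, and which dynamics are possible when the inputs obey a fixed bound.
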